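# Kellogg's Condition on the Relation Map Leaves MultiRank UPPAD-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiRank scores the objects and relations of a tensor by solving a fixed point equation. Its uniqueness theory rests on Kellogg's condition, which forbids the eigenvalue 1 in the Jacobian. This paper determines the computational value of that condition when it is imposed on the *relation map*, obtained by eliminating the object scores. For explicit positive third-order tensors we prove that (i) finding either an approximate MultiRank or a point where the condition nearly fails is PPAD-complete; (ii) if the condition is promised on the whole simplex with a given margin, approximating the unique MultiRank is complete for UPPAD, the class defined by End-of-Line instances with exactly one solution; and (iii) both hardness results hold with polynomially bounded entries and inverse margin. The main tool is a transformation that removes the singular Jacobians of a Brouwer problem away from its solutions. We do not settle the third-order problem in which the condition is imposed at all pairs of object and relation scores.

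**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms]: Numerical Algorithms and Problems; H.2.8 [Database Applications]: Data mining

**General Terms:** Theory

**Keywords:** Co-ranking, transition probability tensors, Kellogg's theorem, PPAD, unique solutions

## 1. INTRODUCTION

A ranking method should have one answer, and that answer should be computable. For PageRank both properties follow from linear algebra. Ng, Li and Ye [16] extended PageRank to multi-relational data, where objects and relations score each other through nonlinear equations. They derived uniqueness from a theorem of Kellogg [11], assuming that 1 is never an eigenvalue of the Jacobian. They then appealed to uniqueness to justify their algorithm.

This raises a question about Kellogg's theorem itself: does its hypothesis help us to *find* the fixed point? There is reason to expect that it does. If $I-D\Psi$ is well conditioned everywhere, then the residual $\|y-\Psi(y)\|_2$ has no spurious interior local minimum, and every Newton step is well defined. Other classical uniqueness conditions, such as contraction and the P-matrix property, do lead to classes believed to be smaller than PPAD [5, 7].

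We show that Kellogg's condition behaves differently. On the relation map it gives no computational advantage over the bare promise that an End-of-Line instance has one solution. Our contributions are the following.

(i) We transform a Brouwer problem in dimension $d$ into one in dimension $2d+1$ whose Jacobian is polynomially well conditioned away from the original solutions. It is well conditioned everywhere if the original map is locally constant at its approximate fixed points.

(ii) We realize such problems as MultiRank problems, with both transition tensors obtained from one explicit positive tensor.

(iii) We classify the resulting search problem. It is PPAD-complete when a near-violation of the condition is accepted as an answer, and UPPAD-complete when there is promised to be none. Under the promise, even sorting the relations is UPPAD-hard.

Our hypothesis is a quantitative form of that of [16, Theorem 3], imposed at all pairs of scores that satisfy the object equation. This is enough for uniqueness. For the hypothesis at *all* pairs, we prove hardness only for succinctly represented tensors of high order.

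Section 2 fixes notation, and Section 3 states the problem and outlines the reduction. The proofs are in Section 4. Section 5 discusses earlier work, Section 6 draws consequences, and Section 7 lists open questions.

## 2. PRELIMINARY

Let $\mathcal A=(a_{i_1,i_2,j})$ be an $m\times m\times n$ tensor of positive integers, describing $m$ objects and $n$ relations. Its transition tensors $\mathcal O$ and $\mathcal R$ have entries

$$o_{i_1,i_2,j}=\frac{a_{i_1,i_2,j}}{\sum_i a_{i,i_2,j}},\qquad r_{i_1,i_2,j}=\frac{a_{i_1,i_2,j}}{\sum_{j'} a_{i_1,i_2,j'}}.$$

Write $(\mathcal Oxy)_{i_1}=\sum_{i_2,j}o_{i_1,i_2,j}x_{i_2}y_j$ and $(\mathcal Rx^2)_j=\sum_{i_1,i_2}r_{i_1,i_2,j}x_{i_1}x_{i_2}$. Let $\Omega_n$ be the probability simplex in $\mathbb R^n$. A *MultiRank* is a fixed point of

$$T([x,y])=[\mathcal Oxy,\ \mathcal Rx^2]\quad\text{on }\Omega_m\times\Omega_n.$$

The stochastic matrix $M(y)$ defined by $M(y)x=\mathcal Oxy$ has a unique stationary distribution $x(y)$. The *relation map* is

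$$\Psi(y)=\mathcal R\,x(y)^2.$$

Its fixed points correspond exactly to the MultiRanks. Derivatives on a simplex are taken along vectors of sum zero and measured in the $\ell_1$ norm. Elsewhere, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm.

**LEMMA 1.** *Let $\rho$ be the smallest entry of $\mathcal O$ and $\mathcal R$.*

*(a) $\Psi_j\ge\rho$, and the first two derivatives of $\Psi$ are bounded by a polynomial in $1/\rho$.*

*(b) $\|x-x(y)\|_1\le\|\mathcal Oxy-x\|_1/\rho$.*

*(c) $I-DT([x(y),y])$ is invertible if and only if $I-D\Psi(y)$ is. The norm of either inverse is polynomially bounded in $1/\rho$ and the norm of the other.*

PROOF. On vectors of sum zero, $M(y)$ has norm at most $1-\rho$, so $(I-M(y))^{-1}$ has norm at most $1/\rho$. This gives (b). Differentiating $(I-M(y))x(y)=0$ twice gives the derivative bounds in (a), and $\Psi_j$ is an average of entries of $\mathcal R$.

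The matrix $DT$ preserves the space of pairs of sum-zero vectors. On the quotient it acts as $\begin{pmatrix}1&1\\2&0\end{pmatrix}$, with eigenvalues $2$ and $-1$. On the subspace, $I-DT$ has first diagonal block $I-M(y)$ and Schur complement $I-D\Psi(y)$. This gives (c). □

We use Kellogg's theorem [11] in the following form. *A $C^1$ self-map of a compact convex body has exactly one fixed point if it has none on the boundary and 1 is not an eigenvalue of its Jacobian at any interior point.*

An End-of-Line instance consists of two Boolean circuits $S$ and $P$. There is an edge $U\to U'$ when $U\ne U'$, $S(U)=U'$ and $P(U')=U$. The zero string is a source. A *solution* is any other vertex incident with exactly one edge. PPAD consists of the total search problems reducible to this one [17]. UPPAD consists of the promise problems reducible to the case of exactly one solution [20]. That solution is necessarily a sink. Cycles are allowed.

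Below, "poly" denotes a bound polynomial in the size of the End-of-Line instance. Let $\chi$ be the $C^2$ step function equal to $0$ on $(-\infty,0]$, to $10t^3-15t^4+6t^5$ on $[0,1]$, and to $1$ on $[1,\infty)$.

**DEFINITION 1.** *A function on a box of polynomial side length is **shallow** if it is built from the coordinates, in polynomial time, by a constant number of rounds. Each round forms expressions*

$$\sum_r c_r\prod_j\varphi_{rj}(f_{rj})$$

*from earlier functions $f_{rj}$. There are polynomially many terms and factors, and the $c_r$ are rationals with $|c_r|\le\mathrm{poly}$. Each $\varphi_{rj}:\mathbb R\to[-1,1]$ is $C^2$, has its first two derivatives bounded by poly, and can be evaluated to inverse polynomial accuracy in polynomial time.*

A function on an unbounded domain is called shallow if its restrictions to such boxes are. On these boxes, its values and first two derivatives are bounded by poly. By cutting off and rescaling the $\varphi_{rj}$, we see that shallowness survives any fixed number of compositions, sums, products, and reciprocals of functions bounded below by $1/\mathrm{poly}$.

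## 3. THE PROPOSED FRAMEWORK

**DEFINITION 2.** *An instance of **Kellogg-MultiRank** is a positive integer tensor $\mathcal A$ and a rational $\varepsilon\in(0,1]$. An answer is either*

*(A) a point $y\in\Omega_n$ with $\|\Psi(y)-y\|_1\le\varepsilon$; or*

*(B) a point $y\in\Omega_n$ and a sum-zero vector $\zeta$ with $\|(I-D\Psi(y))\zeta\|_1<\varepsilon\|\zeta\|_1$.*

*The instance is **regular** if it has no answer of type (B).*

A regular instance has a unique MultiRank, by Kellogg's theorem and Lemma 1(a). By Lemma 1(b) and (c), the definition could equally be phrased with the residual of $T$ and with $DT$ on the set $\mathcal Oxy=x$.

The difficulty in proving hardness is that the usual hard Brouwer fields fold over themselves, and a fold creates singular Jacobians. We first make the problem *more* singular. We place it in $2d+1$ dimensions so that the field depends on only $2d$ functions of the position, yet still points outward on the boundary away from the solutions.

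The unused direction gives room for a ripple, namely a periodic local diffeomorphism with small values and large derivatives. Adding the ripple preserves the boundary signs, while its derivative dominates that of the field. Near a solution the ripple is unwound into a linear map without ever becoming singular.

### 3.1 The Algorithm

**Algorithm 1** The Reduction

**Input:** An End-of-Line instance.

**Output:** An instance $(\mathcal A,\varepsilon)$ of Kellogg-MultiRank.

**Procedure:**

1. Build a Brouwer map $F$ that is locally constant at the sinks (Theorem 1).
2. Use the ripple of Theorem 2 to turn $F$ into a well-conditioned outward field $G$ (Theorem 3).
3. Convert $G$ into a self-map $\Phi$ of a simplex (proof of Theorem 5).
4. Build a tensor whose relation map approximates a lazy version of $\Phi$ (Theorem 4).

## 4. THEORETICAL ANALYSIS

We begin with the Brouwer map.

**THEOREM 1.** *From an End-of-Line instance one can construct a shallow map $F:\mathbb R^d\to[0,1]^d$, exactly computable in polynomial time at rational points, with the following property for $\eta=1/(20d)$. If $q=(\pi,\tau)\in\mathbb R^{d-1}\times\mathbb R$ and $\|q-F(q)\|\le\eta$, then $\pi$ is within $\eta$ of a Boolean vector that encodes a solution. If this solution is a sink, then $DF(q)=0$.*

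PROOF. **A graph in the cube.** Take a circuit of fan-in two that computes $S(U)$, $P(U)$, and two flags saying whether $U$ has an outgoing and an incoming edge. The *record* of $U$ is $U$ followed by all gate values in topological order.

Use two phase bits and two registers $X,Y$. Each register cell is blank, 0 or 1, coded as $00,10,01$. Represent $U$ by phase $00$, its record in $X$, and a blank $Y$. Replace an edge $U\to U'$ by this sequence of one-bit changes:

- in phase $00$, write the record of $U'$ into $Y$ from left to right;
- in phase $01$, erase $X$ from right to left;
- in phase $11$, copy $Y$ into $X$ from left to right;
- in phase $10$, erase $Y$ from right to left, and then return to phase $00$.

In every intermediate state, the phase and one complete register determine the original edge. Hence these paths are internally disjoint. We obtain a directed subgraph $\Gamma$ of a cube $\{0,1\}^{d-1}$ whose sources and sinks correspond bijectively to the original ones. Call the given source $\pi^0$.

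Let $E_i^c$ be the Boolean function of the coordinates other than $i$ that indicates an edge in direction $i$ whose head has $i$th bit $c$. For a fixed step of the sequence above, this is a conjunction of conditions on boundedly many bits. The conditions are the phase, the blank pattern, a flag, the gate equations, and equalities between cells. So $E_i^c$ is a polynomial-size disjunction of such conjunctions. It has a shallow extension with values in $[0,1]$, using products for conjunctions and $\chi(\sum\cdot)$ for disjunctions.

**The map.** Put

$$\bar\pi_j=\chi(3\pi_j-1),\qquad r_i=100\sum_{j\ne i}\pi_j^2(1-\pi_j)^2.$$

If $r_i<4$, then $\bar\pi_j$ is Boolean for all $j\ne i$. If all $\pi_j$ with $j\neq i$ are within $\eta$ of $\{0,1\}$, then $r_i<2$. Define

$$\omega_i^c=\chi(3-r_i)E_i^c(\bar\pi),\qquad Q=\chi\Big(\sum_{i,c}\chi(4-r_i)E_i^c(\bar\pi)\Big),\qquad C=\chi(2-400|\pi-\pi^0|^2).$$

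If any weight $\omega_i^c$ is positive, then $Q=1$. The forward and backward targets are

$$F_i^+=\bar\pi_i(1-\omega_i^0)+(1-\bar\pi_i)\omega_i^1,\qquad F_i^-=\bar\pi_i(1-\omega_i^1)+(1-\bar\pi_i)\omega_i^0.$$

Finally let $F=(F_\pi,F_\tau)$, where

$$F_\pi=(1-\chi(8\tau-1))\pi^0+\chi(8\tau-1)\big[(1-\chi(4\tau-2))F^-+\chi(4\tau-2)F^+\big],$$

$$F_\tau=1-(1-C)\big(1-Q\chi(4\tau-1)\big).$$

**Its approximate fixed points.** Suppose that $\|q-F(q)\|\le\eta$. We use the implication

$$Q=1,\ \tau\ge1/2\quad\Longrightarrow\quad F_\tau=1,\ \tau>3/4.\tag{1}$$

First we show that $C=0$. If $C>0$, then $\bar\pi=\pi^0$ and all $r_i<2$. Thus $Q=1$, $F^-=\pi^0$, and $F^+$ is the successor of $\pi^0$. If $\tau\ge1/2$, then (1) gives $F_\pi=F^+$, which is too far from $\pi$. If $\tau<1/2$, then $F_\pi=\pi^0$. This forces $C=1$ and $F_\tau=1$, which is too far from $\tau$.

Next, if $Q=0$ or $\tau\le1/4$, then $F_\tau=0$. Hence $\tau\le\eta$, $F_\pi=\pi^0$ and $C=1$, a contradiction. So $Q>0$ and $\tau>1/4$.

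The set $D=\{i:r_i<4,\ E_i^0(\bar\pi)+E_i^1(\bar\pi)=1\}$ is therefore nonempty. Call $j$ *settled* if $(F_\pi)_j=\bar\pi_j\in\{0,1\}$. Every $j\notin D$ is settled. If all $j\ne i$ are settled, then $r_i<2$.

If $D=\{i\}$, it follows that the edge in direction $i$ has weight 1. If $|D|\ge2$, then $\bar\pi$ is a vertex and $D$ consists of the directions of its two edges. Their weights cannot both vanish, since every coordinate would then be settled and the weights would be 1. In either case $Q=1$. By (1), either $\tau>3/4$ and $F_\pi=F^+$, or $\tau<1/2$ and $F_\pi=F^-$.

Consider the first alternative. Suppose that $D=\{i,j\}$, with $i$ entering $\bar\pi$ and $j$ leaving it. Then $i$ is settled, so $r_j<2$ and $F_j^+=1-\bar\pi_j$. This is too far from $\pi_j$. Hence $D=\{i\}$, and $F^+$ is the head of that edge.

Now $\pi$ is within $\eta$ of this head. So all $r_j<2$, and $D$ contains every edge at the head, which is therefore a sink. The formulas show that $F$ is constant near $q$.

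In the second alternative, the same argument with edges reversed gives a source. It differs from $\pi^0$ because $C=0$. □

We next construct the ripple, together with a deformation that unwinds it. Index the coordinates of $\mathbb R^N$ by $0,\dots,N-1$, and write a point as $(t,\theta)$ with $\theta\in\mathbb R^{N-1}$.

**THEOREM 2.** *There are maps $J_s:[-1,1]\times\mathbb R^{N-1}\to\mathbb R^N$, $s\in[0,1]$, of the form*

$$J_s(t,\theta)=(0,L_s\theta)+W_s(t,\theta),$$

*with $L$ and $W$ shallow in all their variables, such that:*

*(a) $L_s$ is diagonal with entries in $[0,1]$, and $L_1=0$;*

*(b) $W$ and its first derivatives in $(s,t,\theta)$ are bounded by $N^{O(1)}$;*

*(c) $W_0(t,\theta)=(\nu t,0)$ with $\nu\ge N^{-O(1)}$;*

*(d) $\|(DJ_s)^{-1}\|\le N^{O(1)}$ everywhere.*

PROOF. For $\sigma\in[0,1]$ and a scalar $\theta$, consider the plane curve

$$c_\sigma(\theta)=\Big((1-\sigma)\theta+\tfrac\sigma2\sin2\theta,\ \tfrac\sigma2\cos\theta\Big).$$

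It deforms a line into a figure eight. Its velocity $(1-\sigma+\sigma\cos2\theta,\,-\frac\sigma2\sin\theta)$ never vanishes, because the first entry is 1 whenever the second is 0.

Let $\perp$ denote rotation by a positive right angle, and put

$$\gamma_\sigma(\theta,t)=c_\sigma(\theta)+\kappa t\,c_\sigma'(\theta)^\perp.$$

For $|t|\le1$ we have $\det D\gamma_\sigma=\kappa|c_\sigma'|^2+O(\kappa^2)$. Fix a small absolute rational constant $\kappa>0$. By periodicity and compactness, $(D\gamma_\sigma)^{-1}$ is then uniformly bounded for $|t|\le1$. Moreover, $\gamma_0(\theta,t)=(\theta,\kappa t)$, and $\gamma_1$ maps $\mathbb R\times[-1,1]$ into $[-1,1]^2$.

Let $k=\lceil\log_2N\rceil$ and $\sigma_\ell=\chi(ks-\ell+1)$. Starting from $(t,\theta)$, perform levels $\ell=1,\dots,k$. At level $\ell$, for each $i$ with $2^{\ell-1}\le i<\min(2^\ell,N)$, apply $\gamma_{\sigma_\ell}$ to the ordered pair of coordinates $(i,\ i-2^{\ell-1})$. These pairs are disjoint. We say that $i$ is *introduced* at this level and that its partner is its *helper*. Let $J_s$ be the result.

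For each $s$ there is a level $\ell$ before which all parameters are 1 and after which all are 0. On entry to that level, the coordinates below $2^{\ell-1}$ lie in $[-1,1]$ and are $2\pi$-periodic in every $\theta_i$. The others are untouched. All later levels are linear and diagonal.

Thus $DJ_s$ is a product of $k$ block diagonal matrices with uniformly bounded inverses. This proves (d).

The same description identifies the nonperiodic part. If $i$ is introduced at level $\ell(i)$ and later serves $e_i$ times as a helper, set

$$(L_s)_{ii}=(1-\sigma_{\ell(i)})\kappa^{e_i}.$$

Then $W_s$ is periodic in $\theta$, and (a) and (c) hold with $\nu=\kappa^k$.

Finally, each updated value is affine in one helper value. Its coefficients are sums of boundedly many products of an affine function of $\sigma_\ell$ with $1$, $\theta_i$, or a sine or cosine of $\theta_i$ or $2\theta_i$. The factor $\theta_i$ occurs only in the constant term. Expanding the $k$ levels therefore gives $2^{O(k)}$ terms with $O(k)$ factors each, at most one of which is unbounded. So $W$ is shallow. Restricting this expansion to one period proves (b). □

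Theorem 2 lets us remove the singular Jacobians from a general Brouwer problem.

**THEOREM 3.** *Let $F:\mathbb R^d\to[0,1]^d$ be shallow, let $\eta=1/\mathrm{poly}$, and put $N=2d+1$. Write points of $[-2N,2N]^N$ as $Z=(z,a,b)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. One can construct shallow maps $G(Z)\in\mathbb R^N$ and $q(Z)\in\mathbb R^d$, and $\mu=1/\mathrm{poly}$, such that:*

*(a) $G_i\ge\mu$ whenever $Z_i\ge1$, and $G_i\le-\mu$ whenever $Z_i\le-1$;*

*(b) $\|(DG)^{-1}\|\le\mathrm{poly}$ wherever $\|q-F(q)\|>\eta$ or $DF(q)=0$;*

*(c) if $\|G\|\le\mu$, then $\|q-F(q)\|\le\eta$ and $\|q-8Nb\|\le\eta$.*

PROOF. We choose two inverse polynomial parameters, first $\lambda$ and then $\xi$. In this proof $O^*(\cdot)$ hides polynomial factors that may depend on $\lambda$ but not on $\xi$.

**A field that uses only $2d$ coordinates.** Set

$$\alpha(z)=2-(2-\xi^2)\chi(2z-1),\qquad \beta(z)=\chi(2z),$$

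$$p=\alpha(z)a+\beta(z)F(8Nb),\qquad q=4N\alpha(-z)b+2\beta(-z)a,$$

$$u=p-F(q),\qquad v=q-p.$$

For $z\ge0$ we have $q=8Nb$, and for $z\le0$ we have $p=2a$. Consequently,

$$u=\alpha(z)a-(1-\beta(z))F(q),\qquad v=4N\alpha(-z)b-(1-\beta(-z))p.$$

Note that $\|p\|\le4N+1$, that $\alpha\ge\xi^2$, and that $\alpha(z)=2$ whenever $\beta(z)<1$. Hence

$$\pm a_i\ge1\Rightarrow\pm u_i\ge\xi^2,\qquad \pm b_i\ge1\Rightarrow\pm v_i\ge\xi^2,\tag{2}$$

$$z\ge1\Rightarrow u=O^*(\xi^2),\qquad z\le-1\Rightarrow v=O^*(\xi^2).\tag{3}$$

Put $w=(p,v)$. The pair $(u,v)$ is a function of $w$ alone:

$$g(w)=(p-F(p+v),\ v).$$

Also $u+v=q-F(q)$, and $Dg=I$ wherever $DF(q)=0$. On the range of $w$, both $g$ and $Dg$ have polynomial bounds independent of $\lambda$ and $\xi$.

Introduce $t=z/(2N)$ and $\theta=w/\xi^3$. For each $z$, the matrix $\partial(p,q)/\partial(a,b)$ is block triangular, with diagonal blocks $\alpha(z)I$ and $4N\alpha(-z)I$. So the Jacobian of $Z\mapsto(t,\theta)$ has a polynomially bounded inverse.

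**Adding the ripple.** Let $s=\chi(16|g(w)|^2/\eta^2-1)$. Split $W_s=(W_s^{(0)},W_s^{(1)})$ into its coordinate 0 and its other $2d$ coordinates. Define

$$H_0=\xi^3W_s^{(0)}(t,\theta),\qquad (H_u,H_v)=g(w)+\xi^3(L_s+\lambda I)^{-1}W_s^{(1)}(t,\theta),$$

$$G=\big(H_0+|H_v|^2-|H_u|^2,\ H_u,\ H_v\big).$$

These maps are shallow, and

$$H_0=O^*(\xi^3),\qquad (H_u,H_v)=(u,v)+O^*(\xi^3).\tag{4}$$

We take $\mu=\xi^4$.

**Proof of (b).** If $\|q-F(q)\|>\eta$, then $|g|>\eta/2$, so $s=1$ and $L_s=0$. If $DF(q)=0$, then $Dg=I$. In both cases $L_sDg=L_s$.

Regard $H=(H_0,H_u,H_v)$ as a function of $(t,\theta)$. Since $\partial s/\partial\theta=O^*(\xi^3)$, differentiation gives

$$\xi^{-3}\begin{pmatrix}1&0\\0&L_s+\lambda I\end{pmatrix}DH
=DJ_s+\lambda\begin{pmatrix}0&0\\0&Dg\end{pmatrix}+O^*(\xi^3).$$

Let $K_0$ be the bound in Theorem 2(d). Choose $\lambda$, and then $\xi$, so that each of the last two terms has norm at most $1/(4K_0)$. The right side then has an inverse of norm at most $2K_0$.

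The passage from $H$ to $G$ is a shear whose Jacobian has a polynomially bounded inverse on the range of $H$. The chain rule proves (b).

**Proof of (a).** For the coordinates of $a$ and $b$, combine (2) and (4). Now let $z\ge1$. By (3) and (4), $|H_u|^2=O^*(\xi^4)$. If $s=0$, Theorem 2(c) gives

$$G_0\ge\frac{\nu\xi^3}{2N}-O^*(\xi^4).$$

If $s>0$, then $|g|>\eta/4$, and (3) and (4) give

$$G_0\ge\eta^2/16-O^*(\xi^3).$$

Both bounds exceed $\mu$ for small enough $\xi$. The case $z\le-1$ is the same with the roles of $u$ and $v$ exchanged.

**Proof of (c).** If $\|G\|\le\xi^4$, then $g=O^*(\xi^3)$ by (4). Hence $\|q-F(q)\|\le\eta$ and $s=0$. It follows that $\nu\xi^3|t|\le\xi^4+d\xi^8$, so $z=O^*(\xi)$. Therefore $q-8Nb=2\beta(-z)a=O^*(\xi)$.

All requirements on $\xi$ are met by one inverse polynomial. □

The next theorem passes from shallow maps to multi-relational data. The main constraint is that $\mathcal O$ and $\mathcal R$ must be normalizations of the same tensor.

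**THEOREM 4.** *Let $\Phi:\Omega_n\to\Omega_n$ be shallow, with all coordinates at least $1/\mathrm{poly}$, and let $\delta=1/\mathrm{poly}$. In polynomial time one can construct $c'=1/\mathrm{poly}$ and a tensor with $n$ relations, polynomially many objects and polynomially bounded positive integer entries, whose relation map satisfies*

$$\big\|(\Psi-\mathrm{id})/c'-(\Phi-\mathrm{id})\big\|_{C^1}\le\delta.$$

PROOF. **Sampling $\Phi$.** A *sampler* is a probabilistic automaton with layers $0,\dots,K$, where $K\ge1$, and a single initial state. At each step it reads a letter in $\{1,\dots,n\}$ and moves to the next layer with rational transition probabilities. Final states carry outputs. We feed it independent letters of law $y$, and pad it with idle steps when needed.

We claim that every shallow function is approximated in $C^1$, to any inverse polynomial accuracy, by $Bf(y)$. Here $B\le\mathrm{poly}$, and $f$ is the mean of a polynomial-size sampler with outputs $\pm1$.

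For the coordinate $y_j$, output $+1$ on reading $j$ and a fair sign otherwise. For a linear combination, choose one of the samplers at random with suitable weights, and adjust the sign.

To apply $\varphi:\mathbb R\to[-1,1]$ to $Bf$, run the sampler $R$ times while counting its outputs. If their average is $\bar f$, output a sign with mean $\varphi(B\bar f)$. The new mean is the degree-$R$ Bernstein polynomial of $\varphi(B\,\cdot)$ on $[-1,1]$, evaluated at $f(y)$.

This Bernstein polynomial has $C^1$ error $O(B^2\|\varphi''\|/\sqrt R)$. Indeed, its derivative is the expectation of a difference quotient over an interval of length $2/R$, at expected distance $O(R^{-1/2})$ from the argument. So polynomial $R$ and inverse polynomial rounding of the probabilities suffice. The new scale factor is 1. Products of such factors are obtained by running their samplers in succession and multiplying the signs.

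Each round increases size and error by polynomial factors. There are constantly many rounds, so the claim follows.

For $j<n$, the function $f_j=\Phi_j/(\Phi_j+\dots+\Phi_n)$ is shallow and stays $1/\mathrm{poly}$ away from 0 and 1. Thus $2f_j-1=\varphi(f_j)$ for an admissible $\varphi$, and some sampler returns $+1$ with probability close to $f_j$. Run these samplers in order. Output the first $j$ that returns $+1$, or $n$ if none does. We obtain a sampler whose output law $\hat\Phi$ satisfies $\|\hat\Phi-\Phi\|_{C^1}\le\delta/2$.

**The tensor.** The objects are the pairs (state, letter). Define $\mathcal O^0$ as follows. Under relation $j$, make the automaton's transition on $j$ and store $j$ as the letter. From the last layer, go to the initial state, again storing $j$.

Define $r^0_{i_1,i_2,\cdot}$ to be the point mass at the output of $i_1$ if both objects are in layer $K$. Otherwise let it be the point mass at the letter of $i_1$.

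Let $M^0(y)$ be the associated chain. From any object it enters layer 0 within $K+1$ steps, and then forgets its past. Hence the average of its powers $K+1,\dots,2K+1$ sends every distribution to the same stationary distribution $x^0(y)$. Telescoping gives

$$\|\zeta\|_1\le2(K+1)\|(I-M^0(y))\zeta\|_1\quad\text{for sum-zero }\zeta.\tag{5}$$

Under $x^0(y)$ the layers have equal mass, and the letter has law $y$ in each layer. The output in layer $K$ has law $\hat\Phi(y)$. Therefore

$$\mathcal R^0x^0(y)^2=y+c'(\hat\Phi(y)-y),\qquad c'=(K+1)^{-2}.\tag{6}$$

If $o^0_{i_1,i_2,j}>0$, then the two objects are in different layers and $j$ is the letter of $i_1$. So each fibre $o^0_{i_1,i_2,\cdot}$ is a nonnegative multiple of $r^0_{i_1,i_2,\cdot}$. For an inverse polynomial $h$, put

$$a_{i_1,i_2,j}=1+\big\lfloor h^{-3}\big(o^0_{i_1,i_2,j}+h\,r^0_{i_1,i_2,j}\big)\big\rfloor.$$

Its normalizations satisfy $\mathcal O=\mathcal O^0+O(mh)$ and $\mathcal R=\mathcal R^0+O(nh^2)$ entrywise.

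For small $h$, inequality (5) holds for $M(y)$ with twice the constant. In particular, the derivative of $x(y)$ is $O(K)$. With a dot denoting a directional derivative in $y$, we have

$$(I-M^0)(x-x^0)=(M-M^0)x,$$

$$(I-M^0)(\dot x-\dot x^0)=(M-M^0)\dot x+\dot Mx-\dot M^0x^0.$$

By (5), $\|x-x^0\|_{C^1}\le h\cdot\mathrm{poly}(m,K)$. So a sufficiently small $h$ puts $\Psi$ within $c'\delta/2$ of (6) in $C^1$. □

We can now prove the main result.

**THEOREM 5.** *Kellogg-MultiRank is PPAD-complete. Its restriction to regular instances is UPPAD-complete. Both hardness statements hold with $1/\varepsilon$ and all entries of $\mathcal A$ bounded by a polynomial in $m+n$.*

PROOF. **Hardness.** Apply Theorem 3 to the map of Theorem 1. Let $n=N+1$, and now number the coordinates of $Z$ and $G$ from 1 to $N$. For $y\in\Omega_n$, put $Z_i=2Ny_i-1$.

Let $B\le\mathrm{poly}$ bound $\|G\|$, and define

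$$\phi(r)=r+(NB+1)\mu^{-3}\max(r,0)^3,$$

$$V_i(y)=\phi(G_i(Z))\quad(i\le N),\qquad V_n=-\sum_{i\le N}V_i.$$

If $y_i=0$ with $i\le N$, then $V_i\le-\mu$. If $y_n=0$, then some $y_i\ge1/N$. For this $i$ we have $G_i\ge\mu$, and so $V_n\le-1$. Thus $V_j\le-\mu$ on every facet $y_j=0$.

Since $V$ is polynomially Lipschitz, $V_j\le-\mu/2$ whenever $y_j$ is below some inverse polynomial. Hence, for a small enough $c=1/\mathrm{poly}$,

$$\Phi(y)=y-cV(y)$$

maps $\Omega_n$ to itself, with all coordinates at least $1/\mathrm{poly}$.

We have $\phi(0)=0$ and $\phi'\ge1$. Therefore $\|V\|_1\ge\|G\|$. Also, there is an inverse polynomial $\sigma\le\mu$ such that $\|DV\zeta\|_1\ge\sigma\|\zeta\|_1$ for all sum-zero $\zeta$, wherever Theorem 3(b) applies. Use Theorem 4 with $\delta=c\sigma/2$, and set $\varepsilon=c'c\sigma/2$.

An answer of type (A) has $\|V(y)\|_1\le\sigma$. By Theorem 3(c), its point $q$ satisfies $\|q-F(q)\|\le\eta$. This point is computable from $y$, and Theorem 1 yields an End-of-Line solution.

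An answer of type (B) has $\|DV\zeta\|_1<\sigma\|\zeta\|_1$. By Theorem 3(b), we must have $\|q-F(q)\|\le\eta$ and $DF(q)\ne0$. Theorem 1 then yields a source other than the given one.

This proves PPAD-hardness. If the End-of-Line instance has just one solution, there is no second source, and $(\mathcal A,\varepsilon)$ is regular. This proves UPPAD-hardness.

**Membership.** Partial sums identify $\Omega_n$ with $\{0\le s_1\le\dots\le s_{n-1}\le1\}$. Thus Kuhn's triangulation of the cube restricts to $\Omega_n\times[0,1]$. Take an exponentially fine mesh, and let $\tilde H$ be the piecewise linear interpolant of

$$(y,\tau)\mapsto y-\tau\Psi(y)-(1-\tau)\mathbf 1/n.$$

In coordinates on the sum-zero space, let $e=(\vartheta,\vartheta^2,\dots,\vartheta^{n-1})$. The image of any face of dimension less than $n-1$ lies in a hyperplane whose coefficients have polynomial bit length. So a sufficiently small positive $\vartheta$ of polynomial bit length makes $e$ avoid all these images.

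We use the standard path theorem for such a regular value [6]. The set $\tilde H^{-1}(e)$ consists of disjoint polygonal arcs and cycles, and the arcs end on the boundary. Each full-dimensional simplex contains at most one segment, and a local determinant sign orients the segments consistently.

Since $\Psi_j\ge\rho$, the level set misses $\partial\Omega_n\times[0,1]$. It has exactly one point at $\tau=0$. Taking the crossed faces as vertices gives an End-of-Line instance. Its solutions correspond bijectively to the solutions of

$$\tilde H(y,1)=e.\tag{7}$$

Let $\Lambda\geq1$ bound the second derivative of $\Psi$, and put $r=\min\{\varepsilon/(4\Lambda),\rho/4\}$. By Lemma 1(a), polynomial bit length suffices to ensure two further properties. First, every solution of (7) has $\|y-\Psi(y)\|_1\le\varepsilon r/2$. Second, on each simplex the derivative of $\tilde H(\cdot,1)$ is within $\varepsilon/4$ of $I-D\Psi$. The first property proves membership in PPAD.

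Suppose now that the instance is regular, and let $\bar y$ be its unique fixed point. For a solution $y$ of (7), the ball of radius $r$ about $y$ lies in $\Omega_n$. The map

$$y'\mapsto y'-(I-D\Psi(y))^{-1}(y'-\Psi(y'))$$

has Lipschitz constant at most $1/4$ on this ball and moves its centre by at most $r/2$. It therefore has a fixed point in the ball, so $\|y-\bar y\|_1\le r$.

On the ball of radius $r$ about $\bar y$, all derivatives of $\tilde H(\cdot,1)$ are within $\varepsilon/2$ of $I-D\Psi(\bar y)$. Hence $\tilde H(\cdot,1)$ is injective there. Equation (7) has exactly one solution, which proves membership in UPPAD. □

## 5. RELATED WORK

Convergence results for transition probability tensors, such as [8, 14], assume conditions that make an iteration contractive. Chu and Wu [4] showed that the power method can fail for irreducible aperiodic tensors. Theorem 5 concerns every polynomial-time method, and it applies to instances whose answer is unique and well conditioned.

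In complexity theory, Banach's theorem with a metric supplied in the input is CLS-complete [5]. Piecewise linear contractions and P-matrix complementarity lie in UEOPL [7]. Both classes are contained in PPAD ∩ PLS. For $\ell_1$-contractions of the cube, a polynomial algorithm in a real-arithmetic model is now known [3].

The closest work is [20], which introduced UPPAD in the study of unique Nash equilibria and gave a parsimonious reduction from End-of-Line to generalized circuits. There, uniqueness is itself the promise. Here it is enforced by a differential condition at every point of the domain, and a near-violation of that condition also solves the original instance.

Several ingredients come from earlier work:

- Theorem 1 adapts the path embedding of Hirsch, Papadimitriou and Vavasis [10], with reversible, locally checkable computation as in [1, 18].
- Splitting a fixed point equation between two copies of the variable is the imitation device of [15].
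- Figure-eight corrugations are due to Thurston; see [13]. Dyadic constructions of tori in codimension one with polynomially bounded geometry appear in Gromov's work [9].
- The samplers use the Bernstein polynomial method for Bernoulli factories [12].

The central new step is Theorem 3, which reconciles corrugation with the boundary condition of a Brouwer problem.

Global Newton methods [19] need a boundary hypothesis that controls the Newton path. The self-map hypothesis in Kellogg's theorem controls only the direction $\Psi(y)-y$. A Newton path may therefore leave the simplex, which is why good conditioning is consistent with our hardness results.

## 6. CONSEQUENCES FOR CO-RANKING

Applications often use only the order of the scores. This does not make the problem easier.

**COROLLARY 1.** *For regular instances with polynomially bounded entries and $1/\varepsilon$, sorting the relations by their MultiRank values is UPPAD-hard, however ties are broken.*

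PROOF. At the MultiRank of the constructed tensor, Theorems 1 and 3(c) put the first $d-1$ coordinates of $8Nb$ within $2\eta<1/2$ of the code of the sink. Among the corresponding relations, those with bit 1 therefore rank strictly above those with bit 0. Try the $d$ possible cuts of their sorted list, and test each resulting code. □

Ng, Li and Ye also proposed models of higher order [16, Section 7]. For these, we obtain hardness with their Jacobian hypothesis on the entire domain, provided that the tensor is represented succinctly.

**COROLLARY 2.** *Consider positive tensors of order $(2,K+1)$ whose entries are given by the output probabilities of a sampler, with $K$ part of the input. Solving*

$$\mathcal Oxy^{K+1}=x,\qquad\mathcal Rx^2y^K=y$$

*to inverse polynomial residual is UPPAD-hard, even if 1 is not an eigenvalue of the Jacobian anywhere on $\Omega_m\times\Omega_n$.*

PROOF. Take the sampler for $\hat\Phi$ from the reduction of an instance with one solution. Mix its output with a sufficiently small uniform component. Let $a_{i_1,i_2,j,j_1,\dots,j_K}$ be the probability of output $j$ on the word $j_1\dots j_K$, independently of $i_1$ and $i_2$.

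On the product of simplices, the map is $[x,y]\mapsto[\mathbf 1/m,\hat\Phi(y)]$. Its Jacobian is $\mathrm{diag}(0,D\hat\Phi)$ on pairs of sum-zero vectors. On the quotient it is $\begin{pmatrix}1&K+1\\2&K\end{pmatrix}$, with eigenvalues $K+2$ and $-1$. Since $\|\hat\Phi-\Phi\|_{C^1}\le\delta$, the estimates in the proof of Theorem 5 exclude the eigenvalue 1 and decode any sufficiently accurate solution. □

Bitansky, Paneth and Rosen [2] constructed hard End-of-Line instances with a single path, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. Under those assumptions, neither regular Kellogg-MultiRank nor the problems in the two corollaries can be solved in polynomial time.

## 7. CONCLUDING REMARKS

Kellogg's condition on the relation map makes the co-ranking unique. Even with an inverse polynomial margin, it leaves the computation as hard as any End-of-Line instance with one solution. The total version is not in PLS unless PPAD ⊆ PLS, which sets it apart from the contraction and P-matrix problems above. Three questions remain.

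(i) We have not classified third-order MultiRank when the eigenvalue 1 is excluded on all of $\Omega_m\times\Omega_n$. For a quadratic map, every difference quotient is a derivative at a midpoint. That hypothesis therefore makes $\mathrm{id}-T$ injective, whereas our ripple overlaps itself many times.

(ii) Corollary 2 uses tensors of growing order. Does a fixed order suffice?

(iii) Our margin is inverse polynomial. Does hardness persist when $\|(I-D\Psi)^{-1}\|_1$ is bounded by an absolute constant?
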